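# Heavy traffic analysis of a class of polling networks with retrials and glue periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider open networks whose nodes are cyclic polling systems with exponential retrial times and deterministic glue periods. Gated polling is a special case. External arrivals are Poisson, service and switch-over times have finite variance and are nondegenerate, and all nodes approach saturation together. We assume that each node either receives external customers only, or passes on work at rates that do not depend on the queue being served. This covers all two-stage feedforward networks and all Jackson-type networks, including those with feedback. We prove that the scaled stationary workload process converges to a diffusion in a cone, with a drift given by rotation numbers. If all nodes are of the second kind, we obtain the joint limit of all queue lengths and determine exactly when the nodes become independent. The workloads are then gamma distributed, as happens in every Jackson-type network with exponential services. By contrast, if one of several queues of a node feeds a single-queue node, the drift is governed by a devil's staircase, and the limiting ratio of the two cycle frequencies is rational with probability one.

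## 1 Introduction

In a polling system one server attends several queues in turn and loses time whenever it moves on; see Boon, van der Mei and Winands [6] for applications. Boxma and Resing [8] added *retrials* and *glue periods* in order to describe an optical switch. A packet that cannot be admitted is delayed and tries again. It succeeds only if an attempt falls in a short window, the glue period, which precedes the visit to its queue. Queue lengths and waiting times in this model were studied in [1, 2, 21]. Abidini, Dorsman and Resing [3] found the joint queue length distribution in heavy traffic, using the branching method of van der Mei [22]. The scaled workload is gamma distributed, and the queues run through a deterministic cycle, in agreement with the averaging principle of Coffman, Puhalskii and Reiman [11, 12].

This work concerns one switch, while its motivation is a network of switches. With several servers the branching structure is lost, because every node has its own cycle and its input depends on the cycles of other nodes. For networks of ordinary single-server queues, the heavy traffic theory has three parts: the diffusion limit of Reiman [25], its validity in steady state (Gamarnik and Zeevi [14]), and the product-form criterion of Harrison and Williams [17]. We know of no such theory for polling networks with switch-over times. The closest work is by Reiman and Wein [26], who approximate exhaustive polling systems in tandem on the basis of a conjectured time scale decomposition. Beekhuizen, Denteneer and Resing [5] reduce certain tree networks without switch-over times to one node, and the roving server networks of [7] have only one server.

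In this paper we establish all three parts for a class of networks of polling nodes with retrials and glue periods. Each node must be an *entry node*, which has external arrivals only, or an *even node*, which sends work downstream at the same rates during all its visits. Gated service is included, and exhaustive service is not. Under the assumptions of Section 3.1 we prove the following.

- The scaled stationary workload process converges to a diffusion in a polyhedral cone. Its drift is determined by the cycle frequencies of the servers, which are rotation numbers of explicit monotone maps (Theorem 2).
- If all nodes are even, the limit is a system of coupled Bessel-type processes, and the phases of the servers become independent and uniform (Theorem 3). The workloads are independent exactly under a skew-symmetry condition, and are then gamma distributed (Theorem 4). This gives a heavy traffic form of Jackson's theorem (Corollary 1).
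- An entry node that is not even can synchronize the server downstream. In a two-node tandem of this kind, the ratio of the cycle frequencies is almost surely rational in the limit, although the workloads have a joint density (Theorem 5).

The main tool is monotonicity. In terms of cumulative service, the fluid cycle of a node is an order-preserving map, whatever its input. Its frequency can therefore be defined as Herman [19] does for forced circle maps. We connect the fluid and diffusion scales by local fluid limits, an idea due to Bramson [10].

Section 2 contains two general lemmas on reflected equations. Section 3 describes the network and proves its stability. In Section 4 we derive the limit of the workloads. Section 5 treats the queue lengths and the product form, and Section 6 the locking of cycles.

## 2 Reflected equations with a monotone drift

Let $\mathcal J=\mathcal E\cup\mathcal K$ be a partition of a finite set; either part may be empty. Let $\Pi$ be a nonnegative matrix that vanishes outside $\mathcal K\times\mathcal K$ and has spectral radius less than one. Put $R=\mathrm{Id}-\Pi$. Since $R^{-1}\ge0$,
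$$x\le \Pi x\quad\text{implies}\quad x\le0. \tag{2.1}$$
Given numbers $\kappa_{ke}\ge0$, define
$$Z_e(v)=v_e\quad(e\in\mathcal E),\qquad Z_k(v)=v_k-\sum_{e\in\mathcal E}\kappa_{ke}v_e\quad(k\in\mathcal K).$$
Let $\mathcal C=\{v:Z(v)\ge0\}$, with interior $\mathcal C^\circ$. Fix positive vectors $r,\theta$, a positive definite matrix $\Sigma$, and a continuous function $f:\mathcal C^\circ\to(0,\infty)^{\mathcal J}$. We assume that $f_e$ depends only on $v_e$, that $f_k$ depends only on $(v_k,v_{\mathcal E})$, and that each $f_j$ is nonincreasing in $v_j$. Consider the equations
$$V(t)=V(0)+X(t)+R\,(Y(t)-\theta t)\in\mathcal C, \tag{2.2}$$
$$Y_j(t)=r_j\int_0^t f_j(V(s))\,ds+L_j(t). \tag{2.3}$$
In a *solution*, all processes are continuous and adapted to a filtration in which $X$ is a driftless Brownian motion with covariance $\Sigma$. Furthermore, $L_j$ starts at zero, is nondecreasing, and grows only when $Z_j(V)=0$. A solution is *stationary* if $V$ is.

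Every continuous semimartingale $S$ satisfies
$$\int 1\{S=0\}\,d\langle S\rangle=0, \tag{2.4}$$
by the occupation times formula [27, Ch. VI]. Hence (2.2), with $Y$ nondecreasing, already implies $V(t)\in\mathcal C^\circ$ for almost all $t$.

The first lemma is deterministic and holds for any nonnegative $\Pi$ with spectral radius less than one.

**Lemma 1.** *Let $z^n=x^n+Ry^n$ on $\mathbb R$. Suppose that $x^n$ converges locally uniformly to a continuous $x$, and that the $y^n$ are continuous, nondecreasing and convergent at every rational point. Suppose also that, for each $k$:*

1. *$\limsup_n\sup_{t\in O}z^n_k(t)\ge0$ for every open interval $O$;*
2. *for all $\eta,T>0$ there is a $C$ such that $y^n_k(t)-y^n_k(s)\le C(t-s)+o(1)$, uniformly over the intervals $(s,t)\subset[-T,T]$ on which $z_k^n>\eta$.*

*Then $y^n$ converges locally uniformly to a continuous $y$, the limit $z=x+Ry$ is nonnegative, and $y_k$ is locally Lipschitz on $\{z_k>0\}$.*

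*Proof.* Let $y$ be the limit on the rationals, and fix $t$. For rationals $s<s'<t$, condition 1 gives $\sup_{[s,s']}x_k+y_k(s')-(\Pi y(s))_k\ge0$. Hence $z(t-):=x(t)+Ry(t-)\ge0$.

Now take rationals $s<t<s'$. Let $t_n$ be the supremum of the times in $[s,s']$ at which $z_k^n\le\eta$, with $t_n=s$ if there are none. Condition 2, applied on $(t_n,s')$, gives
$$y_k^n(s')\le\max\Big\{y_k^n(s),\ \eta-\inf_{[s,s']}x^n_k+(\Pi y^n(s'))_k\Big\}+C(s'-s)+o(1).$$
Let $n\to\infty$, then $s,s'\to t$, and then $\eta\to0$. The jump $\Delta=y(t+)-y(t-)$ satisfies
$$\Delta_k\le\max\{0,(\Pi\Delta)_k-z_k(t-)\}\le(\Pi\Delta)_k.$$
So $\Delta=0$ by (2.1). Monotone functions with a continuous limit converge locally uniformly. The last assertion now follows from condition 2. ∎

Part (a) of the next lemma adapts the contraction argument of Harrison and Reiman [16].

**Lemma 2.** *(a) A solution is determined, path by path, by $V(0)$ and $X$. (b) All stationary solutions have the same law, and their marginal distribution is equivalent to Lebesgue measure on $\mathcal C$.*

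*Proof.* (a) Take two solutions and put $\Delta=Y-Y'$, so that $V-V'=R\Delta$. First let $j\in\mathcal E$. While $V_j>V_j'$, we have $Z_j(V)>0$ and $f_j(V)\le f_j(V')$ almost everywhere, so $\Delta_j$ does not increase. If $s$ is the last time in $[0,t]$ with $V_j\le V_j'$, then
$$\Delta_j(t)\le\Delta_j(s)\le(\Pi\Delta(s))_j. \tag{2.5}$$
The right side is zero, so $V_{\mathcal E}=V'_{\mathcal E}$ by symmetry. The same reasoning now gives (2.5) for $j\in\mathcal K$. Applying (2.1) to the vector $(\sup_{[0,t]}\Delta_j)_j$ yields $\Delta\le0$, and symmetry yields $\Delta=0$.

(b) The triples $(V(0),X,Y)$ that satisfy the equations form a Borel set. By (a), $V$ is therefore a fixed Borel function of $(V(0),X)$. Applying this function after time $s$ shows that all solutions are Markov with a common time-one kernel $\mathsf P$.

Let $\pi$ be the marginal law of a stationary solution; it is carried by $\mathcal C^\circ$. Inside a compact subset of $\mathcal C^\circ$, the process is a nondegenerate Brownian motion with a bounded drift. By Girsanov's theorem it spends no time in Lebesgue null sets, so $\pi$ is absolutely continuous. The same theorem and the convexity of $\mathcal C^\circ$ show that, for $\pi$-almost all $v$, the measure $\mathsf P(v,\cdot)$ charges every subset of $\mathcal C$ of positive Lebesgue measure. Hence so does $\pi$.

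If $\pi'\ne\pi$ were a second stationary marginal, then $(\pi-\pi')^+$ and $(\pi-\pi')^-$ would be nonzero, invariant and mutually singular. Both would charge every set of positive Lebesgue measure, which is impossible. ∎

## 3 Polling networks with retrials and glue periods

### 3.1 Model description

The network has a finite set $\mathcal J$ of nodes. Each node has one server and finitely many queues, which are visited cyclically. We write $a\in j$ if queue $a$ belongs to node $j$.

At queue $a$ the server first waits during a glue period of fixed length $G_a>0$. It then serves all glued customers, and afterwards takes a switch-over time $S_a\ge0$. A customer who arrives or retries at $a$ during its glue period is glued. At other times the customer joins the orbit of $a$ and retries after an exponential time with rate $\nu_a>0$. We put
$$p_a=1-e^{-\nu_aG_a},\qquad p_*=\min_a p_a,\qquad r_j=\sum_{a\in j}(G_a+\mathbb E S_a).$$
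We allow $\nu_a=\infty$, which gives $p_a=1$ and ordinary gated service. A *cycle* of a node begins with the glue period of its first queue. The *overhead* of a cycle is the sum of its glue and switch-over periods, and has mean $r_j$.

Service times at $a$ are distributed as $B_a>0$, with mean $b_a$. External customers arrive at $a$ in a Poisson stream. After service at $a$, a customer arrives at queue $c$ with probability $P_{ac}$, and otherwise leaves. The matrix $P$ has spectral radius less than one. All these random elements are independent. During a visit to $a$, work flows to queue $c$ and to node $k$ at the mean rates
$$h_{ac}=P_{ac}b_c/b_a,\qquad h_{ak}=\sum_{c\in k}h_{ac}.$$
Node $j$ is an *entry node* if no customers are routed to it. It is *even* if, for each queue $c$, the rate $h_{ac}$ is the same for all $a\in j$.

We study a sequence of networks, indexed by $\varepsilon\downarrow0$ with $\varepsilon\le1$, in which only the external arrival rates $\gamma_a^\varepsilon$ vary. Let $\lambda^\varepsilon=\gamma^\varepsilon+P^T\lambda^\varepsilon$ and $\rho_a^\varepsilon=\lambda_a^\varepsilon b_a$. The following assumptions hold throughout.

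**(A1)** All $B_a$ and $S_a$ have finite variance. At every node some $B_a$ is not constant, and the law of the overhead has an absolutely continuous component.

**(A2)** There is a partition $\mathcal J=\mathcal E\cup\mathcal K$ such that the nodes in $\mathcal E$ are entry nodes and those in $\mathcal K$ are even.

**(A3)** The rates converge, with limits $\gamma_a,\lambda_a$ and $\rho_a>0$, and $\sum_{a\in j}\rho_a^\varepsilon=1-\varepsilon\theta_j$ for constants $\theta_j>0$.

**Remark 1.** A node is even if its queues have the same mean service time and the same routing probabilities. If this holds at all nodes, we call the network *Jackson-type*; its topology is arbitrary. A node whose customers all leave the network is also even. Hence (A2) holds in every two-stage feedforward network, without further conditions on services or routing.

### 3.2 Relation with reflected equations

Let $Q_a$ be the number of customers at $a$, whether in orbit, glued or in service. Writing $a\in\mathcal E$ for the queues of nodes in $\mathcal E$, define
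$$q_a=b_aQ_a,\qquad W_j=\sum_{a\in j}q_a,\qquad V_j=W_j+\sum_{a\in\mathcal E}h_{aj}q_a. \tag{3.1}$$
Thus $V_j$ adds to the workload $W_j$ the mean work that customers at entry nodes will bring on their next step. We abbreviate (3.1) to $V=\Lambda q$.

For $j,k\in\mathcal K$, let $\Pi_{kj}=h_{ak}$ for any $a\in j$, and let all other entries of $\Pi$ be zero. The matrix $(h_{ac})$ is nonnegative and similar to $P$. Its restriction to the queues of $\mathcal K$ has identical rows within each node, and therefore has the same nonzero eigenvalues as $\Pi$. So $\Pi$ has spectral radius less than one.

We use the following quantities, all counted over $(0,t]$.

- $T_a$ is the time spent serving $a$, and $D_a$ is the number of service completions at $a$.
- $I_j=t-\sum_{a\in j}T_a$, and $n_j$ is the number of cycles begun by node $j$.
- $m_a$ is the sum of $B-b_a$ over the services $B$ begun at $a$.
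- $\zeta_c$ is $b_c$ times the number of external and routed arrivals at $c$, minus $b_c(\gamma_c^\varepsilon t+\sum_aP_{ac}D_a)$.

Let $\chi_a$ be the remaining service time minus $b_a$ when $a$ is being served, and zero otherwise. With $y_a(t)=\rho_a^\varepsilon t-b_aD_a(t)$, we have
$$b_aD_a(t)=T_a(t)-m_a(t)+\chi_a(t)-\chi_a(0), \tag{3.2}$$
$$q_c(t)=q_c(0)+\zeta_c(t)+y_c(t)-\sum_ah_{ac}y_a(t). \tag{3.3}$$
Apply $\Lambda$ to (3.3). In $V_k$, $k\in\mathcal K$, the terms $y_a$ with $a\in\mathcal E$ cancel. By evenness, the others occur only through the sums $\sum_{a\in j}y_a$. Writing $m$ and $\chi$ for the vectors of sums over nodes, we obtain
$$V(t)=V(0)+X(t)+R\big(I(t)-\varepsilon\theta t-\chi(t)+\chi(0)\big),\qquad X=\Lambda\zeta+Rm. \tag{3.4}$$
The limiting covariance of $X$ will be
$$\Sigma=\Lambda\Xi\Lambda^T+R\,\mathrm{diag}\Big(\sum_{a\in j}\lambda_a\mathrm{Var}B_a\Big)R^T,\qquad
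\Xi_{cc'}=b_cb_{c'}\Big(\lambda_c1\{c=c'\}-\sum_a\lambda_aP_{ac}P_{ac'}\Big). \tag{3.5}$$
Here $\Xi$ is the covariance of the arrival and routing noise. By (A1), $\Sigma$ is positive definite.

### 3.3 Stability

The customer counts, the positions of the servers and the remaining durations of their current activities form a Markov process. From any state, the expected number of services and switch-overs begun in a unit of time is bounded. This has two consequences, in which $C$ denotes a constant independent of $\varepsilon$.

First, $\zeta$, $m$ and $X$ are martingales whose increments over a time $M$ have variance at most $C(M+1)$.

Second, let $\varpi(y)=\sum_a(\mathbb E[B_a^2;B_a>y]+\mathbb E[S_a^2;S_a>y])$. Consider the services and switch-overs that begin after the initial time. Summing over the unit interval in which they begin, we find
$$\mathbb P(\text{one of them has remaining duration}>y\text{ at some time in }[s,s+M])\le C\,\frac{(M+y+1)\varpi(y)}{y^2}. \tag{3.6}$$

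**Theorem 1.** *Under (A1)–(A3), each network has a unique stationary distribution. In steady state, $\mathbb P(\varepsilon\sum_jW_j>x)\le C/x$, with $C$ independent of $\varepsilon$.*

*Proof.* Let $\bar\Pi$ agree with $\Pi$, except that $\bar\Pi_{ke}=\max_{a\in e}h_{ak}$ for $k\in\mathcal K$, $e\in\mathcal E$. This matrix is block triangular and has spectral radius less than one. So $u=(\mathrm{Id}-\bar\Pi)^{-1}\mathbf 1$ satisfies $u\ge\mathbf 1$ and $\bar\Pi u\le\beta u$ for some $\beta<1$. The vector $U=R^{-1}V\ge0$ has $U_e=W_e$, and $U=V+\Pi U$ gives
$$U\le W+\bar\Pi U. \tag{3.7}$$

Fix $\eta\in(0,1)$, to be chosen below. Call a cycle of node $j$ *high* if it begins with $W_j\ge H/\varepsilon$, and *long* if it lasts at least $p_*H/(2\varepsilon)$. Consider the customers present at the beginning of a cycle. The total service time of those who are glued in that cycle has conditional mean at least $p_*W_j$ and variance at most $CW_j$. For large $H$, a high cycle is therefore long with conditional probability at least $1/2$.

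At most $1+2\varepsilon M/(p_*H)$ long cycles begin in an interval of length $M$. Put $n=\lfloor\eta\varepsilon M/(2r_j)\rfloor$, and take $H$ so large that this bound is at most $n/4$ whenever $\varepsilon M$ is large. By Chebyshev's inequality, more than $n$ high cycles begin in the interval with probability at most $C/n$. The overheads of successive high cycles are i.i.d. Hence the total overhead of the high cycles that begin in the interval exceeds $\eta\varepsilon M$ with probability at most $C/(\varepsilon M)$.

Now fix an initial state, a number $x\ge1$ and a large time $t$. Consider the event that, for every $M=2^ix/\varepsilon^2$, $i\ge0$, the following are at most $\eta\varepsilon M$ on $[(t-M)^+,t]$:

- the oscillation of $X$;
- all remaining service and switch-over times;
- at each node, the total overhead of the high cycles that begin there.

By Doob's inequality, (3.6) and the preceding paragraph, the conditions for a given $M$ fail with probability at most $C/(\varepsilon^2M)$. The initial remaining times satisfy them once $t$ is large. So the event has probability at least $1-C/x$.

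We work on this event. Put $\ell(s)=t-s+x/\varepsilon^2$, $\vartheta=\min_j\theta_j/u_j$, and
$$\Delta=\max_j\sup_{0\le s\le t}\big(U_j(s)/u_j-\vartheta\varepsilon\ell(s)\big)^+.$$
Given $j$ and $s$, let $s'$ be the supremum of the times in $[0,s]$ with $W_j<H/\varepsilon$, or zero if there are none. All cycles begun in $(s',s)$ are high, so (3.4) gives
$$U_j(s)\le U_j(s')-\varepsilon\theta_j(s-s')+C_1\eta\varepsilon\ell(s')+C,$$
where $C_1$ does not depend on $\eta$ or $H$. Choose $\eta$ such that $C_1\eta\le(1-\beta)\vartheta/2$.

If a time with $W_j<H/\varepsilon$ exists, then $W_j(s')\le H/\varepsilon+C$, because jumps are bounded. By (3.7),
$$U_j(s)/u_j-\vartheta\varepsilon\ell(s)\le\beta\Delta-\tfrac12(1-\beta)\vartheta\varepsilon\ell(s')+H/\varepsilon+C.$$
Since $\varepsilon\ell(s')\ge x/\varepsilon$, this is at most $\beta\Delta$ when $x$ exceeds a constant independent of $\varepsilon$. If no such time exists, the left side is at most $U_j(0)-\vartheta\varepsilon t/2+C$, which is negative for large $t$. Thus $\Delta\le\beta\Delta$. So $\Delta=0$, and $W_j(t)\le U_j(t)\le\vartheta u_jx/\varepsilon$. For every initial state we have shown that
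$$\limsup_{t\to\infty}\mathbb P\Big(\varepsilon\sum_jW_j(t)>x\Big)\le C/x. \tag{3.8}$$

Finally, fix $\varepsilon$. The same event yields a set $\mathcal B$ of states, with bounded counts and remaining times, that has probability at least $1/2$ at all large times, from every initial state. Start in $\mathcal B$ and suppress external arrivals. There is a $t_0$, the same for all of $\mathcal B$, such that with probability at least $1/2$ the network empties and every server then begins a new cycle, all before $t_0$. The later cycle beginnings form independent renewal processes.

By (A1) and Stone's decomposition [4, Sec. VI.1], their renewal measures dominate a positive multiple of Lebesgue measure on a half-line. So for a large fixed $T$, the transition laws from $\mathcal B$ over time $T$ dominate one nonzero measure: a multiple of Lebesgue measure on the empty states with all servers in their first glue period. Thus $\mathcal B$ is a small set for the $T$-skeleton. A chain with a small set whose probability is eventually at least $1/2$ from every state is positive Harris recurrent [23, Chs. 9 and 18]. Its unique invariant law is also invariant in continuous time, and (3.8) gives the bound. ∎

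## 4 Heavy traffic analysis: the workloads

A cycle lasts a time of order $1/\varepsilon$, while $V$ changes over times of order $1/\varepsilon^2$. We first study one node on the shorter scale, with $\varepsilon V$ frozen at a value $v$.

### 4.1 Preliminary results and lemmas

For $a\in j$, let $\sigma_a$ be the sum of the $\rho_c$ over the queues that precede $a$ in the cycle. Let $g_a$ be the continuous function of period one with $g_a(\sigma_a)=\rho_a/p_a$, slope $\rho_a-1$ on $[\sigma_a,\sigma_a+\rho_a]$, and slope $\rho_a$ on the rest of the period. It is positive, and the sum $\sum_{a\in j}g_a$ is constant. We define
$$\delta_j=\sum_{a\in j}g_a=\sum_{a\in j}\rho_a\Big(\frac1{p_a}-\sigma_a\Big),\qquad
\kappa_{ke}=\frac1{\delta_e}\max_\varphi\sum_{a\in e}h_{ak}g_a(\varphi). \tag{4.1}$$
The number $\delta_j$ is the constant $\delta$ of [3]. The $\kappa_{ke}$ determine $Z$ and $\mathcal C$ as in Section 2.

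For $v\in\mathcal C^\circ$, put $\omega_e=\delta_e/v_e$. We call $v_{\mathcal E}$ *nonresonant* if it is positive and the $\omega_e$ are linearly independent over $\mathbb Q$. For a vector of phases $\varphi\in(\mathbb R/\mathbb Z)^{\mathcal E}$, define the cumulative input to $c\in j$ by
$$A_c(s)=\rho_c(s+v_j)-\sum_{e\in\mathcal E}\sum_{a\in e}\frac{h_{ac}}{\omega_e}\,g_a(\varphi_e+\omega_es). \tag{4.2}$$
It is nondecreasing, since $g_a'\le\rho_a$ and $\sum_a\rho_ah_{ac}\le\rho_c$. For $j\in\mathcal E$ the double sum is absent, and only $v_j>0$ is needed.

A *state* of node $j$ is a vector $x=(x_c)_{c\in j}$ of cumulative services. Its *time* is $\bar x=\sum_cx_c$, and its *contents* are $A_c(\bar x)-x_c$. By (4.1), their sum lies between $Z_j(v)$ and $v_j$. The state is *admissible* if all contents are nonnegative. A visit to $c$ changes only coordinate $c$, by
$$x_c\ \mapsto\ (1-p_c)x_c+p_cA_c(\bar x). \tag{4.3}$$
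This map preserves both admissibility and the coordinatewise order. Let $F$ be the composition of the visits in one cycle. A *fluid path* is a two-sided sequence of admissible states linked by visits in cyclic order, interpolated linearly. Every cycle from an admissible state lasts at least $p_*Z_j(v)$, and every visit lasts at most $v_j$.

**Lemma 3.** *Suppose node $j$ receives no customers from $\mathcal E$. For every fluid path there is a $\varphi_j$ such that the content of $c$ at time $s$ is $(v_j/\delta_j)\,g_c(\varphi_j+s\delta_j/v_j)$. Cycles begin when $\varphi_j+s\delta_j/v_j$ is an integer.*

*Proof.* A visit to $c$ removes the amount $p_cq_c$ from the content $q_c$ and redistributes it in the proportions $(\rho_a)_{a\in j}$. This is a column-stochastic linear map whose diagonal and column $c$ are positive. These maps correspond to the factors in [3, Lemma 1]. Their product over a cycle is strictly positive, and so is a strict contraction of the simplex $\{q\ge0:\sum_c q_c=v_j\}$. A two-sided orbit must therefore stay at the unique fixed point. Substitution shows that the stated contents form a periodic path. ∎

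**Lemma 4.** *There is a function $f$ with the properties required in Section 2 such that the following holds. If $v\in\mathcal C^\circ$ and $v_{\mathcal E}$ is nonresonant, then the number of cycles that a fluid path of node $j$ begins in $(0,M]$ is $Mf_j(v)+o(M)$, uniformly in $\varphi$ and in the path. If $j$ receives no customers from $\mathcal E$, then $f_j(v)=\delta_j/v_j$.*

*Proof.* The state $x^0_c=A_c(0)-\rho_c\sum_{a\in j}A_a(0)$ is admissible, has time zero and does not depend on $v_j$. Let $t_n$ be the time of $F^nx^0$. Let $N_M(v,\varphi)$ be the piecewise linear function of $M$ that equals $n$ at $M=t_n$. It is continuous in $(v,\varphi)$. It is nonincreasing in $v_j$, because $F$ preserves order and increases with $v_j$.

Below, $C(v)$ denotes a locally bounded constant. Every admissible state satisfies $|x_c-\rho_c\bar x|\le C(v)$. Since all $\rho_c$ are positive, an admissible state dominates every admissible state that is earlier by a sufficiently large constant.

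Take any admissible orbit of $F$ that has started by time zero, and let $x$ be its last state with $\bar x\le0$. Then $F^ix\ge x^0$ and $F^ix^0\ge x$ for some $i\le C(v)$. These inequalities persist under iteration. So the number of cycles that the orbit begins in $(0,M]$ differs from $N_M(v,\varphi)$ by at most $C(v)$.

A time shift by $s$, together with the translation $x\mapsto x-s\rho$, replaces $\varphi$ by $\varphi+s\omega$. Applying the comparison to the orbit of $x^0$ from time $s$ onwards gives
$$|N_{s+M}(v,\varphi)-N_s(v,\varphi)-N_M(v,\varphi+s\omega)|\le C(v). \tag{4.4}$$
Hence $\bar N_M(v)=\int N_M(v,\varphi)\,d\varphi$ is additive in $M$ up to $C(v)$. It follows that the limit
$$f_j(v)=\lim_{M\to\infty}\bar N_M(v)/M\quad\text{exists, and}\quad|f_j(v)-\bar N_M(v)/M|\le C(v)/M. \tag{4.5}$$
So $f_j$ is continuous, positive, nonincreasing in $v_j$, and depends only on $(v_j,v_{\mathcal E})$.

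Next, integrate (4.4) over $s\in[0,M']$. This gives
$$\Big|\frac{N_{M'}(v,\varphi)}{M'}-\frac1{MM'}\int_0^{M'}N_M(v,\varphi+s\omega)\,ds\Big|\le C(v)\Big(\frac1M+\frac M{M'}\Big).$$
If $v_{\mathcal E}$ is nonresonant, Weyl's theorem shows that the integral term tends to $\bar N_M(v)/M$ as $M'\to\infty$, uniformly in $\varphi$. Letting $M\to\infty$ proves the uniform statement. The last assertion follows from Lemma 3 and the comparison above. ∎

### 4.2 The heavy traffic theorem

Consider the stationary networks on the whole time axis. Cumulative processes are measured from time zero, with a negative sign for $t<0$. Write $V^\varepsilon(t)=\varepsilon V(t/\varepsilon^2)$, and scale $q,W,X,\zeta,m$ and $n$ in the same way. Put $Y^\varepsilon(t)=\varepsilon I(t/\varepsilon^2)$. From now on, $V$, $X$ and $Y$ without a superscript denote limits.

**Theorem 2.** *Assume (A1)–(A3). Equations (2.2)–(2.3), with $R$ and $\Sigma$ from Section 3.2, $\kappa$ from (4.1) and $f$ from (4.5), have a stationary solution. It is unique in law, and the law of $V(0)$ is equivalent to Lebesgue measure on $\mathcal C$. As $\varepsilon\downarrow0$,*
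$$(V^\varepsilon,Y^\varepsilon)\ \xrightarrow{d}\ (V,Y),$$
*uniformly on bounded intervals. Moreover, with $f=0$ outside $\mathcal C^\circ$, for every $\eta>0$,*
$$\lim_{M\to\infty}\limsup_{\varepsilon\downarrow0}\ \mathbb P\big(|n_j(M/\varepsilon)/M-f_j(V^\varepsilon(0))|>\eta\big)=0. \tag{4.6}$$

*Proof.* **Step 1: estimates.** By Theorem 1, $q^\varepsilon(t)$ is tight for each $t$. Solving (3.3) for $y$ shows that $\varepsilon^2D_a(t/\varepsilon^2)\to\lambda_at$ in probability. Donsker's theorem and a random time change then give Brownian limits for $\zeta^\varepsilon$ and the $m_a^\varepsilon$. The limit of $X^\varepsilon$ has covariance (3.5).

By (3.4) and (3.6), $Y^\varepsilon(t)$ is tight for each $t$. Since $Y^\varepsilon$ is monotone, $\sup_{|t|\le T}|V^\varepsilon(t)|$ is tight too. The following quantities tend to zero in probability, uniformly over $|t|\le T$.

(a) *The remaining service and switch-over times, multiplied by $\varepsilon$.* This follows from (3.6), because $\varpi(y)\to0$.

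(b) *The differences $Y_j^\varepsilon-r_jn_j^\varepsilon$.* The overheads of the cycles begun after $-T/\varepsilon^2$ are i.i.d. and bounded away from zero. Tightness of $Y^\varepsilon$ shows that only $O_{\mathbb P}(1/\varepsilon)$ of them occur before $T/\varepsilon^2$. Now apply the functional law of large numbers and (a).

(c) *For each glue period, $\varepsilon$ times the deviation from its conditional mean of the number of customers who are glued from the orbit.* If the orbit contains at most $H/\varepsilon$ customers, Hoeffding's inequality bounds the probability of a deviation above $\eta/\varepsilon$ by $2e^{-2\eta^2/(H\varepsilon)}$. There are only $O(\varepsilon^{-2})$ glue periods.

Take any subsequence. By the Skorokhod coupling [20, Ch. 6], we may assume along a further subsequence that (a)–(c) hold almost surely, and that $V^\varepsilon(0)$, $\zeta^\varepsilon$, the $m_a^\varepsilon$ and $(Y^\varepsilon(t))_{t\in\mathbb Q}$ converge almost surely. We argue on such a sample path.

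By (3.2) and (3.3), $|q^\varepsilon(t+\varepsilon s)-q^\varepsilon(t)|\le C|s|+o(1)$, uniformly for bounded $s$ and $t$. In particular, arrivals during a glue period are negligible. Together with (a), (c) and (3.2), this shows that glue and switch-over periods take scaled time $o(\varepsilon)$, and that
$$\text{a visit to }a\text{ whose glue period begins at }t\text{ takes scaled time }\varepsilon\,(p_aq_a^\varepsilon(t)+o(1)). \tag{4.7}$$
So a cycle that begins with $W_j^\varepsilon\ge\eta$ takes scaled time at least $\varepsilon p_*\eta/2$. By (b), uniformly on bounded intervals,
$$Y_j^\varepsilon(t)-Y_j^\varepsilon(s)\le C(t-s)/\eta+o(1)\quad\text{if }W_j^\varepsilon\ge\eta\text{ on }(s,t). \tag{4.8}$$

**Step 2: entry nodes.** Here $V_e^\varepsilon=W_e^\varepsilon\ge0$. By (3.4), (4.8) and Lemma 1 with $\Pi=0$, the processes $V^\varepsilon_{\mathcal E}$ and $Y^\varepsilon_{\mathcal E}$ converge locally uniformly to continuous limits.

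The increments of $X^\varepsilon$ have bounded second moments, and mean zero given the past of the network. So $X$ is a martingale in the filtration generated by the limits. By Lévy's characterization it is a Brownian motion in that filtration. Thus $V_{\mathcal E}$ is a semimartingale with a nondegenerate Brownian part.

Apply (2.4) to each $V_e$. Then apply it, locally on $\{V_{\mathcal E}>0\}$, to $\sum_ei_e\delta_e/V_e$ for each nonzero integer vector $i$. It follows that $V_{\mathcal E}(t)$ is nonresonant for almost all $t$.

**Step 3: local limits.** Let $t_\varepsilon\to t$. We claim that, along a subsequence, the contents $q_c^\varepsilon(t_\varepsilon+\varepsilon s)$, $c\in j$, and the visit epochs of node $j$ converge to those of a fluid path with $v=V(t)$. This holds in each of two cases:

(i) $j\in\mathcal E$ and $V_j(t)>0$;

(ii) $j\in\mathcal K$, the whole vector $Y^\varepsilon$ converges locally uniformly to a continuous limit, and $V(t)\in\mathcal C^\circ$.

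In case (ii), the phases $\varphi$ are those supplied by case (i) and Lemma 3.

The functions $s\mapsto\varepsilon[T_a(t_\varepsilon/\varepsilon^2+s/\varepsilon)-T_a(t_\varepsilon/\varepsilon^2)]$ are 1-Lipschitz. So they converge along a subsequence to functions $\tilde T_a$, and we may assume that $q^\varepsilon(t_\varepsilon)$ converges. Put $\tilde y_a(s)=\rho_as-\tilde T_a(s)$. By (3.2) and (3.3), the contents converge locally uniformly to
$$\tilde q_c(s)=\tilde q_c(0)+\tilde y_c(s)-\sum_ah_{ac}\tilde y_a(s).$$
Whenever $Y_k^\varepsilon$ has a continuous limit, $\sum_{a\in k}\tilde y_a=0$. In case (ii), evenness therefore removes from the last sum all queues of nodes in $\mathcal K$. For $a\in\mathcal E$ we have $\tilde y_a(s)=\tilde q_a(s)-\tilde q_a(0)$. In case (i) the sum is absent.

In both cases, comparison with (4.2) shows that $x_c(s)=A_c(s)-\tilde q_c(s)$ equals $\tilde T_c(s)$ plus a constant. By (3.1), $\sum_{c\in j}x_c(0)=0$, so $x(s)$ is an admissible state with time $s$. Its total content lies between $Z_j(V(t))>0$ and $V_j(t)$. By (4.7), cycle lengths on this scale are bounded above and away from zero. So the visit epochs converge along a further subsequence. During a limiting visit to $c$ only $x_c$ grows, and by (4.7) it grows by $p_c$ times the content at the start. This is (4.3), and the claim is proved.

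**Step 4: the other nodes.** We apply Lemma 1 to $z^\varepsilon=Z_{\mathcal K}(V^\varepsilon)$ and $y^\varepsilon=Y^\varepsilon_{\mathcal K}$. The remainder $x^\varepsilon$ has a continuous limit, by (3.4) and Step 2. From (3.1),
$$W_k^\varepsilon-Z_k(V^\varepsilon)=\sum_{e\in\mathcal E}\Big(\kappa_{ke}V_e^\varepsilon-\sum_{a\in e}h_{ak}q_a^\varepsilon\Big). \tag{4.9}$$
Along any sequence $t_\varepsilon\to t$, each term on the right has a nonnegative lower limit. If $V_e(t)=0$ the term tends to zero, and otherwise we use case (i), Lemma 3 and (4.1). Hence $W_k^\varepsilon\ge Z_k(V^\varepsilon)-o(1)$ locally uniformly, and (4.8) gives condition 2.

Every open interval contains a $t$ at which $V_{\mathcal E}(t)$ is nonresonant. Take local limits of all entry nodes there. The orbit $\varphi+s\omega$ is dense in the torus, so for some $s$ all maxima in (4.1) are nearly attained together. Along the subsequence, the right side of (4.9) at time $t+\varepsilon s$ then has an arbitrarily small limit. Since $W_k^\varepsilon\ge0$, condition 1 follows.

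Thus $(V^\varepsilon,Y^\varepsilon)$ converges locally uniformly to a continuous pair satisfying (2.2), and each $Y_j$ is locally Lipschitz on $\{Z_j(V)>0\}$. As in Step 2, $X$ is a Brownian motion in the filtration of the limit.

**Step 5: the drift.** For almost all $t$, we have $V(t)\in\mathcal C^\circ$ with $V_{\mathcal E}(t)$ nonresonant. Fix such a $t$ and $\eta>0$. By Lemma 4, for all large $M>2/\eta$, every fluid path with parameter $V(t)$ begins $Mf_j(V(t))$ cycles in $(0,M]$, up to an error $M\eta$.

It follows that, for all $t'$ near $t$ and all small $\varepsilon$, node $j$ begins $Mf_j(V(t))$ cycles in the scaled interval $(t',t'+\varepsilon M]$, up to an error $2M\eta$. Otherwise there would be a sequence of exceptions with $t'\to t$ and $\varepsilon\to0$, contradicting Step 3.

Summing over consecutive intervals and using (b), we see that the difference quotients of $Y_j$ near $t$ are within $2r_j\eta$ of $r_jf_j(V(t))$. Hence $Y_j'=r_jf_j(V)$ almost everywhere. So $L_j=Y_j-\int r_jf_j(V)\,ds$ is nondecreasing. It does not grow on $\{Z_j(V)>0\}$, where $Y_j$ is locally Lipschitz. This proves (2.3).

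Every subsequential limit is therefore a stationary solution, and Lemma 2 gives uniqueness and convergence. Since $V(0)$ has a density, the argument of this step applies almost surely at $t=0$. This gives (4.6). ∎

### 4.3 Discussion of results

Server $j$ loses a mean time $r_j$ per cycle and completes about $\varepsilon f_j$ cycles per unit of time. This explains (2.3). The cone $\mathcal C$ arises because entry nodes release their customers in batches. If $Z_k(V)$ were negative, node $k$ would run out of work when all entry nodes hold back their largest amounts at once.

Theorem 2 is a time scale decomposition of the kind conjectured in [26] for exhaustive service. It says nothing about networks in which a node receives routed customers and is not even.

## 5 Heavy traffic analysis: queue lengths and product form

In this section all nodes are even, and we take $\mathcal E=\emptyset$. Then $V^\varepsilon=W^\varepsilon$, the cone is the orthant, and $f_j(v)=\delta_j/v_j$. Let $Q_a^{(q)}$ be the number of customers at $a$ who are glued or in service. For $0\le\varphi<1$, put
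$$g_a^{(q)}(\varphi)=(\sigma_a+\rho_a-\varphi)\,1\{\sigma_a\le\varphi<\sigma_a+\rho_a\}.$$

**Theorem 3.** *Assume (A1) and (A3), and let all nodes be even. Then $L=0$, so that*
$$dV=dX+R\big((r_j\delta_j/V_j)_{j\in\mathcal J}-\theta\big)\,dt. \tag{5.1}$$
*In steady state, jointly for all nodes $j$ and queues $a\in j$,*
$$\varepsilon\,\big(Q_a,\ Q_a^{(q)}\big)\ \xrightarrow{d}\ \frac{V_j(0)}{\delta_jb_a}\,\big(g_a(\Phi_j),\ g_a^{(q)}(\Phi_j)\big). \tag{5.2}$$
*The $\Phi_j$ are uniform on $[0,1)$ and independent of each other and of $V(0)$.*

*Proof.* Let $l^x$ be the local time of $V_j$ at level $x$ up to time $t$, taken right-continuous in $x$. We have $\int_0^\infty l^x\,dx/x=\Sigma_{jj}\int_0^tds/V_j<\infty$, so $l^0=0$. Since $V_j\ge0$, Tanaka's formula gives
$$0=\int_0^t1\{V_j=0\}\,dV_j=L_j(t)-\int_0^t1\{V_j=0\}\,d(\Pi L)_j.$$
Hence $L(t)\le\Pi L(t)$, and $L=0$ by (2.1).

Let $\Phi_j^\varepsilon(t)\in\mathbb R/\mathbb Z$ be the elapsed fraction of the cycle of node $j$ in progress at scaled time $t$. Apply Step 3 of the preceding proof with $t_\varepsilon=0$, together with Lemma 3. For each fixed $s$, both
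$$q_a^\varepsilon(0)-\frac{V_j^\varepsilon(0)}{\delta_j}\,g_a(\Phi_j^\varepsilon(0))\qquad\text{and}\qquad
\Phi_j^\varepsilon(\varepsilon s)-\Phi_j^\varepsilon(0)-\frac{s\delta_j}{V_j^\varepsilon(0)}\pmod 1$$
tend to zero in probability.

Let $(V(0),\Phi)$ be a weak limit point of $(V^\varepsilon(0),\Phi^\varepsilon(0))$, and put $\omega_j=\delta_j/V_j(0)$. By stationarity, $(V(0),\Phi+s\omega)$ has the same law as $(V(0),\Phi)$. So for every integer vector $i$ and rational $s$,
$$\mathbb E\big[e^{2\pi\mathrm i\,i\cdot\Phi}\mid V(0)\big]\,\big(1-e^{2\pi\mathrm i\,s\,i\cdot\omega}\big)=0\quad\text{almost surely}.$$
If $i\ne0$, then $i\cdot\omega\ne0$ almost surely, because $V(0)$ has a density. Hence $\Phi$ is uniform on the torus given $V(0)$. This proves (5.2) for $Q_a$.

During a visit to $a$, (3.2) shows that $b_aQ_a^{(q)}$ is the remaining visit time up to $o(1/\varepsilon)$. During visits to other queues it is zero. Almost surely $\Phi_j$ is not an endpoint of a visit, so the second coordinate follows. ∎

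Condition (5.3) below is the skew-symmetry condition of Harrison and Williams [17]. O'Connell and Ortmann [24] showed that it also gives a product form when reflection is replaced by a smooth repulsion. We use their computation for a smoothed version of (5.1). We write $\Gamma(\alpha,\mu)$ for the gamma law with shape $\alpha$ and rate $\mu$.

**Theorem 4.** *In the setting of Theorem 3, put $d_j=\Sigma_{jj}/(2R_{jj})$ and $\mathsf D=\mathrm{diag}(d_j)$. The limiting workloads $V_j(0)$ are independent if and only if*
$$\Sigma=R\mathsf D+\mathsf DR^T. \tag{5.3}$$
*In that case $V_j(0)$ has the law $\Gamma(1+r_j\delta_j/d_j,\ \theta_j/d_j)$.*

*Proof.* Suppose (5.3) holds. Let $\mu_j^n(z)=r_j\delta_j/z$ for $z\ge1/n$, continued along its tangent for $z<1/n$. Let $\pi_n$ be the probability density on $\mathbb R^{\mathcal J}$ proportional to
$$\prod_j\exp\Big(\frac1{d_j}\int_1^{v_j}(\mu_j^n(z)-\theta_j)\,dz\Big).$$
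These densities converge in $L^1$ to the stated product of gamma densities.

The equation $dV^n=dX+R(\mu^n(V^n)-\theta)\,dt$ has the Lipschitz drift $R\mathsf D\nabla\log\pi_n$. Its forward operator, applied to $\pi_n$, gives
$$\sum_{j,k}\big(\tfrac12\Sigma-R\mathsf D\big)_{jk}\,\partial_j\partial_k\pi_n=0,$$
because the matrix is antisymmetric. By Echeverría's theorem [13, Thm. 4.9.17], a probability density with this property is the marginal of a stationary solution $V^n$. We take it on the whole time axis.

The processes $Y^n(t)=\int_0^t\mu^n(V^n)\,ds$ are nondecreasing, and the equation shows that they are tight at each time. Along a subsequence, we may assume that $V^n(0)$, $X$ and $(Y^n(t))_{t\in\mathbb Q}$ converge almost surely. Condition 1 of Lemma 1 holds because the limits of $V^n(t)$ at rational times are positive. Condition 2 holds because $\mu_j^n\le r_j\delta_j/\eta$ on $[\eta,\infty)$. The limit is thus continuous, and $dY_j=r_j\delta_j\,dt/V_j$ on $\{V_j>0\}$. It is a stationary solution of (2.2)–(2.3) with the product gamma marginal, and Lemma 2 identifies it.

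Conversely, suppose the $V_j=V_j(0)$ are independent. By (2.2) and stationarity, $Y(t)/t\to\theta$ in probability. The ergodic theorem then gives $\mathbb E[r_j\delta_j/V_j]=\theta_j<\infty$. Apply Itô's formula to $e^{-s\cdot V}$, $s\ge0$, take expectations, and use independence. This gives
$$\tfrac12s^T\Sigma s=\sum_j(s^TR)_j\,\psi_j(s_j),\qquad
\psi_j(z)=\frac{\mathbb E[(r_j\delta_j/V_j-\theta_j)e^{-zV_j}]}{\mathbb E[e^{-zV_j}]}.$$
On the $j$-th axis this reads $\psi_j(z)=d_jz$. Hence $s^T\Sigma s=2s^TR\mathsf Ds$ on the orthant, which is (5.3). ∎

**Corollary 1.** *Consider a Jackson-type network satisfying (A1) and (A3), in which the service times at node $j$ are exponential with mean $b_j$. The scaled stationary numbers of customers $\varepsilon\sum_{a\in j}Q_a$ converge jointly to independent random variables with the laws*
$$\Gamma\big(1+r_j\delta_j/b_j,\ \theta_j\big).$$
*The limiting vectors (5.2) of different nodes are independent as well.*

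*Proof.* Here $\sum_{a\in j}\lambda_a=1/b_j$. With $\mathsf D=\mathrm{diag}(b_j)$, the two terms of $\Sigma$ in (3.5) are $\mathsf D-\Pi\mathsf D\Pi^T$ and $R\mathsf DR^T$. Their sum is $R\mathsf D+\mathsf DR^T$, so (5.3) holds with $d_j=b_j$. ∎

**Remark 2.** For one node without routing, (5.3) always holds, with $d=\frac12\sum_a\lambda_a\mathbb EB_a^2$. Taking $\theta=1$, Theorems 3 and 4 give the arbitrary-time limit of [3]. Corollary 1 says that each node of the network has the limit it would have in isolation, with Poisson input at the same rates.

## 6 Heavy traffic analysis: locking of cycles in a tandem

When all nodes are even, the frequencies $\delta_j/V_j(0)$ are almost surely rationally independent. We now show that the opposite happens in a simple network with an entry node that is not even.

Node 1 is an entry node with at least two queues. Exactly one of them, $a$, routes customers to node 2, with $h=h_{a2}>0$. Node 2 has one queue, with glue probability $p$, and may also have external arrivals. Its customers leave after service. We take $\mathcal E=\{1\}$ and $\mathcal K=\{2\}$. Note that $0<\rho_a<1$ and $h\rho_a\le1$.

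In the variable $u=\varphi_1+\omega_1x$, the map (4.3) of node 2 becomes
$$F_y(u)=u+y-ph\,g_a(u),\qquad y=p\delta_1v_2/v_1.$$
This is a nondecreasing lift of a circle map with two linear pieces, of slopes
$$s_0=1-ph\rho_a\in[0,1),\qquad s_1=1+ph(1-\rho_a)>1.$$
Let $\tau(y)=\lim_nF_y^n(u)/n$ be its rotation number. It is standard that $\tau$ is continuous and nondecreasing, that $\tau(y+1)=\tau(y)+1$, and that $\tau(y)<m/n$ implies $F_y^n(u)<u+m$ for all $u$. By Lemma 4,
$$f_1(v)/f_2(v)=\tau(p\delta_1v_2/v_1). \tag{6.1}$$

The next lemma has close precedents. Boyd [9] treated maps with a flat piece. Ghazouani [15] proved that almost every piecewise affine circle homeomorphism with two breaks has a rational rotation number, and [29] obtains locking intervals of full measure in a particular family. We need the statement for every fixed pair of slopes, so we give a proof. It combines a parameter estimate in the spirit of Tsujii [28] with an eigenfunction argument of the type used for these maps by Herman [18].

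**Lemma 5.** *The number $\tau(y)$ is rational for Lebesgue-almost all $y$.*

*Proof.* First let $s_0=0$. Take $u_0$ in the flat piece and put $u_n(y)=F_y^n(u_0)$. If $u_n(y)$ returns to the closed flat piece modulo one, the orbit is eventually periodic and $\tau(y)$ is rational. On the open set of $y$ for which $u_1,\dots,u_n$ all avoid it, $u_n'\ge s_1^{n-1}$. Since $u_n$ is nondecreasing and $u_n(y+1)=u_n(y)+n$, this set has measure at most $ns_1^{1-n}$ in each unit interval. This bound tends to zero.

Now let $s_0>0$, suppose $\alpha=\tau(y)$ is irrational, and write $F=F_y$. Denjoy's theorem holds for piecewise linear homeomorphisms [18, Ch. VI]. So there is an increasing homeomorphism $\psi$ of $\mathbb R$ with $\psi(u+1)=\psi(u)+1$ and $F(\psi(u))=\psi(u+\alpha)$.

Let $m/n>\alpha$ be a continued fraction convergent. Put $\beta=m-n\alpha$ and $J(u)=\psi([u,u+\beta])$. The intervals $F^kJ(u)=J(u+k\alpha)$, $0\le k<n$, have disjoint interiors modulo one, so each break lies inside at most one of them. For $k\le n$, the slopes of $F^k$ on $J(u)$ therefore differ by a factor of at most $K=(s_1/s_0)^2$.

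Suppose $t>0$ satisfies $\tau(y+t)<m/n$, and put $z_k=F^{-k}F_{y+t}^k(\psi(u))$. Then $F^k(z_k)-F^k(z_{k-1})=t$, and
$$\psi(u)=z_0<z_1<\dots<z_n<F^{-n}(\psi(u)+m)=\psi(u+\beta).$$
The bound on the slopes gives $t/|J(u+k\alpha)|\le K(z_k-z_{k-1})/|J(u)|$. Sum over $k$ and integrate over $u$ to obtain
$$tn\int_0^1\frac{du}{\psi(u+\beta)-\psi(u)}\le K. \tag{6.2}$$
In particular $tn\le K$. As $n$ can be arbitrarily large, $\tau(y+t)>\alpha$ for all $t>0$. So each irrational value of $\tau$ is taken only once.

The monotone function $\tau$ has a finite derivative almost everywhere. Suppose $\tau'(y)<K'<\infty$. For large $n$, the value $t=\beta/(nK')$ satisfies $\tau(y+t)<\alpha+K't=m/n$. Then (6.2) and Fatou's lemma give $\int_0^1du/\psi'(u)\le KK'$. So $0<\psi'<\infty$ almost everywhere. Differentiating the conjugacy gives $\psi'(u+\alpha)/\psi'(u)\in\{s_0,s_1\}$ almost everywhere.

Put $c=\log(s_1/s_0)$. The periodic function $\exp(2\pi\mathrm i\,c^{-1}\log\psi')$ has modulus one, and translation by $\alpha$ multiplies it by $\exp(2\pi\mathrm i\,c^{-1}\log s_0)$. If its $k$-th Fourier coefficient is nonzero, then $k\alpha\equiv c^{-1}\log s_0\pmod1$. Here $k\ne0$, since $-1<c^{-1}\log s_0<0$. So $\alpha$ lies in a countable set that does not depend on $y$. Hence $\tau$ is irrational at only countably many of the points where it has a finite derivative. ∎

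**Theorem 5.** *Consider the tandem of this section, under (A1) and (A3), and put $y^\varepsilon=p\delta_1V_2^\varepsilon(0)/V_1^\varepsilon(0)$. For every $\eta>0$,*
$$\lim_{M\to\infty}\limsup_{\varepsilon\downarrow0}\ \mathbb P\Big(\Big|\frac{n_1(M/\varepsilon)}{n_2(M/\varepsilon)}-\tau(y^\varepsilon)\Big|>\eta\Big)=0.$$
*The ratio $\tau(y^\varepsilon)$ converges in distribution to a random variable that is almost surely rational, and whose atoms are dense in $(0,\infty)$. The function $\tau$, which determines the drift through (6.1), is continuous, unbounded, and locally constant almost everywhere.*

*Proof.* The first statement follows from (4.6) and (6.1). The interior of the cone corresponds to $y>y_0:=ph\max g_a$. By Theorem 2, $y^\varepsilon$ converges in distribution to a variable whose law is equivalent to Lebesgue measure on $(y_0,\infty)$. By continuity of $\tau$ and Lemma 5, $\tau(y^\varepsilon)$ converges to an almost surely rational limit.

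The map $F_{y_0}$ has a fixed point, so $\tau(y_0)=0$. Every open interval of $(0,\infty)$ thus has a nonempty open preimage in $(y_0,\infty)$. It therefore has positive probability and contains an atom. Finally, the level sets of $\tau$ are intervals, and by Lemma 5 countably many of them cover almost all of $\mathbb R$. ∎

**Remark 3.** For an isolated node, the cycle length in heavy traffic is proportional to the workload. This rule fails at node 2. For almost every $v\in\mathcal C^\circ$, a small change in $v_2$ leaves the mean cycle length of node 2 unchanged, at a rational multiple of the cycle length of node 1.

## References

1. M.A. Abidini, O. Boxma, B. Kim, J. Kim, J. Resing. Performance analysis of polling systems with retrials and glue periods. arXiv:1610.05960.
2. M.A. Abidini, O. Boxma, J. Resing. Analysis and optimization of vacation and polling models with retrials. arXiv:1501.05563.
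3. M.A. Abidini, J.-P. Dorsman, J. Resing. Heavy traffic analysis of a polling model with retrials and glue periods. *Stochastic Models* 34, 464–503; arXiv:1707.03876.
4. S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.
5. P. Beekhuizen, D. Denteneer, J. Resing. Reduction of a polling network to a single node. *Queueing Systems* 58 (2008).
6. M. Boon, R. van der Mei, E. Winands. Applications of polling systems. *Surv. Oper. Res. Manag. Sci.* 16 (2011).
7. M. Boon, R. van der Mei, E. Winands. Heavy traffic analysis of roving server networks. arXiv:1611.02608.
8. O. Boxma, J. Resing. Vacation and polling models with retrials. In *Computer Performance Engineering*. Springer, 2014.
9. C. Boyd. On the structure of the family of Cherry fields on the torus. *Ergodic Theory Dynam. Systems* 5 (1985).
10. M. Bramson. State space collapse with application to heavy traffic limits for multiclass queueing networks. *Queueing Systems* 30 (1998).
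11. E.G. Coffman, A.A. Puhalskii, M.I. Reiman. Polling systems with zero switchover times: a heavy-traffic averaging principle. *Ann. Appl. Probab.* 5 (1995).
12. E.G. Coffman, A.A. Puhalskii, M.I. Reiman. Polling systems in heavy traffic: a Bessel process limit. *Math. Oper. Res.* 23 (1998).
13. S.N. Ethier, T.G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
14. D. Gamarnik, A. Zeevi. Validity of heavy traffic steady-state approximations in generalized Jackson networks. *Ann. Appl. Probab.* 16 (2006).
15. S. Ghazouani. Teichmüller dynamics, dilation tori and piecewise affine circle homeomorphisms. arXiv:1803.10129.
16. J.M. Harrison, M.I. Reiman. Reflected Brownian motion on an orthant. *Ann. Probab.* 9 (1981).
17. J.M. Harrison, R.J. Williams. Brownian models of open queueing networks with homogeneous customer populations. *Stochastics* 22 (1987).
18. M.R. Herman. Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations. *Publ. Math. IHÉS* 49 (1979).
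19. M.R. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.* 58 (1983).
20. O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
21. B. Kim, J. Kim. Analysis of the waiting time distribution for polling systems with retrials and glue periods. *Ann. Oper. Res.* 277 (2019), 197–212.
22. R.D. van der Mei. Towards a unifying theory on branching-type polling systems in heavy traffic. *Queueing Systems* 57 (2007), 29–46.
23. S. Meyn, R.L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
24. N. O'Connell, J. Ortmann. Product-form invariant measures for Brownian motion with drift satisfying a skew-symmetry type condition. arXiv:1201.5586.
25. M.I. Reiman. Open queueing networks in heavy traffic. *Math. Oper. Res.* 9 (1984).
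26. M.I. Reiman, L.M. Wein. Heavy traffic analysis of polling systems in tandem. *Oper. Res.* 47 (1999), 524–534.
27. D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
28. M. Tsujii. Rotation number and one-parameter families of circle diffeomorphisms. *Ergodic Theory Dynam. Systems* 12 (1992).
29. *Exact mode-locking intervals in a piecewise-linear circle homeomorphisms*. Preprint, arXiv:2612.47837.
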